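# Spectral decay from weight decay: the neurons of a trained network lie near a set of bounded dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression based generalization bounds assume that the weight matrices and hidden covariance matrices of a trained network have power-law spectra. We ask whether training enforces this. For bounded activations with a Lipschitz derivative, we prove that SGD with weight decay $\lambda$ drives the neurons of every hidden layer toward a set of covering dimension $O(D^2/\lambda^2)$, where $D$ bounds the backpropagated signal. This holds for every data set, batch size, width and input dimension, without any convergence assumption, and the order $\lambda^{-2}$ is optimal. Both power laws follow. For activations such as $\tanh$ they hold with every exponent, and the network can be pruned to $\epsilon^{-o(1)}$ neurons per layer with uniform error $\epsilon$. For ReLU the two assumptions separate: the weights obey a power law with exponent $1$ and no better, while the covariance assumption can fail at every global minimizer.

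## 1 Introduction

Trained neural networks are often far more compressible than their size suggests, and several explanations of their generalization start from this observation (Arora et al., 2018). Suzuki, Abe and Nishimura (2020) turned compressibility into a bound for the original network. Their concrete bounds rest on two conditions on the weight matrices $W^{(\ell)}$ and the hidden covariances $\widehat\Sigma_\ell$:
$$\sigma_k(W^{(\ell)})\le V_0k^{-\alpha}\quad(\alpha>1/2),\qquad \sigma_k(\widehat\Sigma_\ell)\le U_0k^{-\beta}\quad(\beta>1).\tag{1}$$
Bounds on the Frobenius norm and the trace give only the excluded endpoints $\alpha=1/2$ and $\beta=1$. Anything more has to come from the data or from training. Suzuki et al. attribute it to implicit bias, citing results on linear networks and experiments (see also Martin and Mahoney, 2018).

In this paper we ask: **which exponents in (1) does weight decay force, whatever the data?** The covariance is the harder part. A nonlinearity can turn a low rank input into features of full rank, so it is not enough to place the weights near a subspace.

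We study the set of neurons of a layer, each neuron being the pair of its incoming and outgoing weight vectors. At each step all neurons are moved by one common map. Weight decay contracts every direction, whereas the gradient term has a derivative of bounded nuclear norm and can resist the contraction in only boundedly many directions. Our contributions are the following.

- We prove that the neuron set has covering dimension at most $60D^2/\lambda^2$, down to a scale that vanishes exponentially with training time (Theorem 1).
- We deduce (1) with explicit $\alpha,\beta>1$, and with all $\alpha,\beta$ for smooth activations (Theorem 2). This gives pruning to subpolynomial width and a generalization bound free of the hidden widths (Corollaries 1 and 2).
- We show that at depth two the dimension, and the explicit values of $\alpha-1$ and $\beta-1$, have the optimal order in $\lambda$ (Theorem 3).
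- We determine the universal exponents for ReLU, and give a checkable condition that restores $\beta>1$ (Theorem 4).

**Table 1.** Size needed for accuracy $\epsilon$. Here $B$ is the batch size, $h$ the step size and $m_1$ the input dimension.

| Authors | Setting | Size |
|---|---|---|
| Suzuki et al. (2020) | covariance decay assumed | width $\tilde O(\epsilon^{-2/\beta})$ |
| Galanti et al. (2022) | SGD with weight decay | rank $O(B\log(1/\epsilon)/(h\lambda))$ |
| Wang et al. (2025) | analytic, one layer | width $O(\log^p(1/\epsilon))$, $p$ = parameters per neuron |
| Wang et al. (2026) | analytic, deep | width $O(\log^{m_1}(1/\epsilon))$ |
| Ours (Cor. 1) | smooth, any late SGD iterate | width $\epsilon^{-o(1)}$, uniformly in $B,h,m_1$ |
| Ours (Cor. 1) | analytic, stationary point | width $O(\log^{d_1}(1/\epsilon))$, $d_1=O(D^2/\lambda^2)$ |

**Other related work.** The closest result on training is that of Galanti et al. (2022), who write the weights as a sum of recent low rank updates. We use the same unrolling. Their rank bound diverges for large batches or small steps, and it does not concern covariances. Other results on weight decay treat minimizers or stationary points of homogeneous networks (Timor et al., 2023; Kuzborskij and Abbasi-Yadkori, 2025), structured targets (Mousavi-Hosseini et al., 2023), or the effective width of two-layer ReLU networks (Liang et al., 2026). Paquette et al. (2026) study how a power law in the data passes through a random layer. We assume no such structure.

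Yang et al. (2025) use the common update map to show that small steps preserve the topology of the neuron set. This is consistent with our result, which is metric and has a finite resolution at each time. Camuto et al. (2021) study a different fractal dimension, that of the law of the whole parameter vector.

The mechanism behind Theorem 1 is that of finite dimensional attractors in dissipative systems (Douady and Oesterlé, 1980; Constantin et al., 1985). We need explicit bounds at finite scales and times, so we replace the usual volume argument by an information argument. Gaussian perturbations and the chain rule were used by Pensia et al. (2018) and Neu et al. (2021) to bound information about the sample. Here the hidden message is the index of a neuron.

## 2 Preliminaries: model, training and notation

Fix a depth $L\ge2$ and widths $m_1,\dots,m_L$, and put $m_{L+1}=1$. Let $H_\ell=\mathbb R^{m_\ell}$. The input and output spaces carry the Euclidean inner product, and the hidden layers $2\le\ell\le L$ carry $\langle u,v\rangle=m_\ell^{-1}\sum_ju_jv_j$. Norms, adjoints and singular values refer to these inner products. For linear maps $W^{(\ell)}:H_\ell\to H_{\ell+1}$ and a coordinatewise activation $\eta$, set
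$$\phi_1(x)=x,\qquad\phi_{\ell+1}=\eta(W^{(\ell)}\phi_\ell),\qquad f=W^{(L)}\phi_L.$$
This is the usual feature learning scaling (Mei et al., 2018; Yang and Hu, 2021). In orthonormal coordinates it is an ordinary network with activation $u\mapsto\eta(\sqrt{m_\ell}\,u)/\sqrt{m_\ell}$. For ReLU the scaling changes nothing.

Let $\mathcal X$ be the unit ball of $H_1$. We write $\Sigma_\ell=\mathrm E_{x\sim Q}[\phi_\ell(x)\otimes\phi_\ell(x)]$, where $Q$ is an arbitrary distribution on $\mathcal X$. We write $\widehat\Sigma_\ell$ when $Q$ is the empirical distribution.

For an example $z=(x,y)$ and a loss $\psi(y,\cdot)$, the backpropagated signals are
$$\delta_{L+1}=\psi'(y,f(x)),\qquad\delta_\ell=\eta'(W^{(\ell-1)}\phi_{\ell-1})\odot W^{(\ell)*}\delta_{\ell+1}.$$
SGD with step size $h$ and weight decay $\lambda$ is
$$W^{(\ell)}_{t+1}=(1-h\lambda)W^{(\ell)}_t-h\,\mathrm E_{z\sim\mu_t}[\delta_{\ell+1}\otimes\phi_\ell].\tag{2}$$
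The batches $\mu_t$ are arbitrary finitely supported probability measures, and may be chosen adversarially. The *regularized risk* is the training loss plus $\frac\lambda2\sum_\ell\|W^{(\ell)}\|_F^2$. A *stationary point* is a fixed point of (2) with the full batch.

The $j$-th *neuron* of hidden layer $\ell$ is the pair $\theta_j=(w_j,a_j)\in H_{\ell-1}\oplus H_{\ell+1}$ defined by
$$(W^{(\ell-1)}u)_j=\langle w_j,u\rangle,\qquad(W^{(\ell)*}v)_j=\langle a_j,v\rangle.$$
We denote the set of these neurons at time $t$ by $X_t$.

**Assumption 1.** Inputs lie in $\mathcal X$, $|\psi'|\le1$, $0<\lambda\le1$ and $0<h\lambda\le1/2$.

**Assumption 2.** $|\eta|\le1$, $|\eta'|\le1$, and $\eta'$ is $1$-Lipschitz.

**Assumption 3.** There is $D\ge1$ such that $\|\delta_\ell\|\le D$ for $3\le\ell\le L+1$ on all batches. With $\kappa:=D/\lambda$, all neurons satisfy $\|a_j\|\le2\kappa$ and $\|w_j\|\le4\kappa^2$ at time $0$.

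Assumption 3 only fixes a constant and the origin of time. For $L=2$ we may take $D=1$. If the operator norms stay below $R_2\ge1$, we may take $D=R_2^{L-2}$. In general, let $R_0\geq 1$ bound the initial operator norms, and put
$$D_{L+1}=1,\qquad D_\ell=D_{\ell+1}\max\{R_0,D_{\ell+1}/\lambda\}.$$
Downward induction in (2) gives $\|W_t^{(\ell)}\|\le\max\{R_0,D_{\ell+1}/\lambda\}$ and $\|\delta_\ell\|\le D_\ell$ at all times. If the initial neurons have norm at most $K$, the condition on neurons holds after $O(\log(2+K)/(h\lambda))$ steps, by (4) below. At a stationary point it holds automatically.

## 3 Dimension of the neuron set

The main result is deterministic and applies to every run of (2).

**Theorem 1.** Under Assumptions 1–3, let $d:=60\kappa^2$. For every hidden layer, every $t$, and every $\epsilon$ with $e^{-h\lambda t/2}\le\epsilon\le1/32$, the set $X_t$ is covered by at most $\epsilon^{-d}$ balls of radius $8\kappa^2\epsilon$ centered at neurons.

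The proof is in Appendix A. A neuron has $m_{\ell-1}+m_{\ell+1}$ parameters, yet $d\log_2(1/\epsilon)$ bits locate it within its layer. The set $X_t$ itself may keep moving forever.

### 3.1 Spectral decay of weights and covariances

Let $r_t:=e^{-h\lambda t/4}$. This term accounts for what remains of the initialization.

**Theorem 2.** Under Assumptions 1–3, the following hold at time $t$ for every weight matrix $W$ and every hidden covariance $\Sigma$.

(i) With a universal constant $C$,
$$\sigma_k(W)\le C\kappa^4\big(k^{-1-1/(2d)}+r_t\big),\qquad\sigma_k(\Sigma)\le C\kappa^4\big(k^{-1-2/d}+r_t\big).$$

(ii) Suppose that $\eta$ has bounded derivatives of every order. For all $\alpha,\beta>0$ there is $C=C(\eta,\kappa,\alpha,\beta)$ such that
$$\sigma_k(W)\le C(k^{-\alpha}+r_t),\qquad\sigma_k(\Sigma)\le C(k^{-\beta}+r_t).\tag{3}$$

(iii) Suppose that $\eta$ has a bounded holomorphic extension to a strip around $\mathbb R$. At a stationary point,
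$$\sigma_k(W)+\sigma_k(\Sigma)\le C\exp(-ck^{1/d_1}),\qquad d_1=C_\eta\kappa^2,$$
where $C,c>0$ depend only on $\eta$ and $\kappa$.

All three parts apply to $\tanh$ and the logistic sigmoid. If $m$ is the largest hidden width, only $k\le m$ matters, so $r_t$ is absorbed after $4\max\{\alpha,\beta\}\log m/(h\lambda)$ steps. From then on (1) holds for all weight matrices and hidden layers, with constants independent of the data and the widths. Since $Q$ is arbitrary, it also holds on test data.

### 3.2 Pruning and generalization

Pruning here means keeping a subset of the neurons and recombining their outgoing weights.

**Corollary 1.** Let $\epsilon\in(0,1)$ and $\iota>0$. In the setting of Theorem 2(ii), if $h\lambda t\ge4\log(1/\epsilon)$, the network can be pruned to a network $f^\sharp$ with at most $C\epsilon^{-\iota}$ neurons per hidden layer and
$$\sup_{x\in\mathcal X}|f(x)-f^\sharp(x)|\le C\epsilon.$$
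In the setting of Theorem 2(iii), $C\log^{d_1}(2/\epsilon)$ neurons suffice. Here $C=C(\eta,\kappa,L,\iota)$.

The error is uniform over inputs, so a bound for $f^\sharp$ transfers directly to $f$. Let $\Psi$ and $\widehat\Psi$ be the expected loss and the empirical loss on $n$ i.i.d. examples.

**Corollary 2.** In the setting of Theorem 2(ii), suppose that $0\le\psi\le1$, and let $\iota\in(0,1)$ and $u>0$. With probability at least $1-e^{-u}$, every iterate with $h\lambda t\ge4\log n$ satisfies
$$\Psi(f)\le2\widehat\Psi(f)+C\left[\Big(\frac{m_1}n\Big)^{1-\iota}+\frac un\right],\qquad C=C(\eta,\kappa,L,\iota).$$

By comparison, Theorem 4 of Suzuki et al. (2020) assumes (1) and contains the term $(\sum_\ell m_\ell/n)^{2\alpha/(2\alpha+1)}$. Their theorem, on the other hand, does not depend on the training algorithm.

### 3.3 Optimality

Let $L=2$, so that $d=60\lambda^{-2}$.

**Theorem 3.** (i) For every nonconstant $\eta$ satisfying Assumption 2 there is $c>0$ with the following property. For all $\lambda\le c$ and integers $M\ge3$, there are a finite training set, a width and a global minimizer of the regularized risk having at least $M^{c/\lambda^2}$ neurons at mutual distance at least $c/M$.

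(ii) There are an $\eta$ satisfying Assumption 2 and $c>0$ such that the following holds for all $\lambda\le c$ and every fixed step size. If $\alpha>1+\lambda^2/c$, no constant $C$ makes the first inequality in (3) true for all runs. If $\beta>1+\lambda^2/c$, the same is true of the second inequality, even at global minimizers.

Thus, at depth two and under Assumption 2, the optimal dimension is $\Theta(\lambda^{-2})$ and the optimal exponents are
$$\alpha=1+\Theta(\lambda^2),\qquad\beta=1+\Theta(\lambda^2).$$

### 3.4 ReLU networks

**Theorem 4.** Let $\eta(u)=\max\{u,0\}$, and let Assumption 1 hold.

(i) If $\|\delta_{\ell+1}\|\|\phi_\ell\|\le D$ on all batches, then
$$\sigma_k(W_t^{(\ell)})\le\frac D{\lambda k}+e^{-h\lambda t}\|W_0^{(\ell)}\|.$$

(ii) Let $L=2$, $\psi(y,u)=|y-u|$ and $\lambda\le1/8$. For all large $k\equiv2\pmod4$ there is a finite training set such that, at every width $m_2\ge2^k$, every global minimizer has both Frobenius norms equal to $1$ and
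$$\sigma_k(W^{(1)})\ge\frac1{16\lambda k},\qquad\sigma_K(\widehat\Sigma_2)\ge\frac c{K\log^5K},\quad K=\binom k{k/2+1}.$$
Here $c>0$ is universal.

(iii) Consider a stationary point, allowing any values $\eta'(0)\in[0,1]$. Suppose that $\|\phi_{\ell-1}\|\le1$ on $\mathcal X$ and $\|\delta_{\ell+1}\|\le D$ on the training set, with $D\ge1$. Suppose also that, for every $w_j\ne0$ and $\rho\ge\rho_0$, at most a fraction $\Gamma\rho$ of the training inputs satisfy $|\langle w_j,\phi_{\ell-1}(x)\rangle|\le\rho\|w_j\|$. Then, with $C$ universal and $d_2=C(1+\Gamma)^2D^2/\lambda^2$,
$$\sigma_k(\Sigma_\ell)\le C\|W^{(\ell-1)}\|_F^2\,\big(k^{-1-2/d_2}+\rho_0^2/k\big).$$

Part (i) is elementary, and part (ii) shows that it is sharp. Part (ii) also rules out every distribution-free $\beta>1$. By part (iii), such a failure requires training points to accumulate near the kinks of the neurons.

## 4 Conclusion

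For bounded activations with a Lipschitz derivative, the spectral conditions (1) are consequences of SGD with weight decay. Their common cause is the bounded dimension of the neuron set. For ReLU only the condition on weights is automatic.

These are worst-case results. The dimension $d$ is large for small $\lambda$, which Theorem 3 shows to be unavoidable. The constant $D$ can grow quickly with depth, and the constants in Theorem 2(ii) grow very quickly with the exponents. We therefore do not claim to predict the exponents measured in practice. Momentum, adaptive methods and unbounded smooth activations are not covered.

## 5 Proof outline of Theorem 1

Choose a neuron at random and observe its trajectory in Gaussian noise whose scale shrinks by the factor $1-h\lambda$ at each step. Under weight decay alone, signal and noise would shrink together, and later observations would reveal nothing new.

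The gradient term does reveal information, but only along the directions that the current batch reads. We refresh the noise along those directions. Their covariance has trace at most $2$, so a step reveals $O(\kappa^2h\lambda)$ nats in any ambient dimension.

After $O(\log(1/\epsilon)/(h\lambda))$ steps, the noise is small enough to distinguish neurons that are $8\kappa^2\epsilon$ apart. Only $O(\kappa^2\log(1/\epsilon))$ nats have been revealed, so Fano's inequality bounds the number of such neurons.

# Appendix

The constants $C,c$ may change from line to line. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\gamma,\ q$ | $\gamma=h\lambda$, $q=1-\gamma\ge1/2$ |
| $\Lambda,\ R$ | $\Lambda=4\kappa^2$, $R=2\Lambda$, so that $d=15\Lambda$ |
| $F_t$ | the functions $x\mapsto\phi_\ell(x)_j$ at time $t$, with the supremum norm on $\mathcal X$ |
| $\omega_k(X)$ | the Kolmogorov width $\inf_{\dim E\le k}\sup_{v\in X}\operatorname{dist}(v,E)$ |

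## A Proof of Theorem 1

Fix a run and a hidden layer $\ell$. Written for a single neuron, (2) is
$$\begin{aligned}w_j&\leftarrow qw_j-h\,\mathrm E_{\mu_t}\big[\langle a_j,\delta_{\ell+1}\rangle\,\eta'(\langle w_j,\phi_{\ell-1}\rangle)\,\phi_{\ell-1}\big],\\a_j&\leftarrow qa_j-h\,\mathrm E_{\mu_t}\big[\eta(\langle w_j,\phi_{\ell-1}\rangle)\,\delta_{\ell+1}\big].\end{aligned}$$
Since $\|\phi_{\ell-1}\|\le1$,
$$\|a_j(t+1)\|\le q\|a_j(t)\|+\gamma\kappa,\qquad\|w_j(t+1)\|\le q\|w_j(t)\|+\gamma\kappa\|a_j(t)\|.\tag{4}$$
Hence the bounds of Assumption 3 persist, and $\|\theta_j(t)\|\le R$ for all $t$.

Choose a smooth $1$-Lipschitz function $\chi$ with bounded derivatives, $|\chi|\le3\kappa$, and $\chi(v)=v$ for $|v|\le2\kappa$. Define
$$V_{t,z}(w,a)=\big(\langle w,\phi_{\ell-1}\rangle,\ \langle a,\delta_{\ell+1}\rangle/D\big),\qquad g(u,v)=-\kappa\big(\chi(v)\eta'(u),\ \eta(u)\big).$$
The vectors $\phi_{\ell-1}$ and $\delta_{\ell+1}$ are those of the fixed run. Each $V_{t,z}$ is therefore a fixed linear map into $\mathbb R^2$, with $\|V_{t,z}\|\le1$ and $\|V_{t,z}\|_F^2\le2$. The function $g$ is $\Lambda$-Lipschitz and $|g|\le\Lambda$. All neurons obey
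$$\theta(t+1)=q\theta(t)+\gamma b_t(\theta(t)),\qquad b_t(\theta):=\mathrm E_{z\sim\mu_t}\big[V_{t,z}^*\,g(V_{t,z}\theta)\big].\tag{5}$$
Put $S_t=\mathrm E_{\mu_t}[V_{t,z}^*V_{t,z}]$, so that $\|S_t\|\le1$ and $\operatorname{tr}S_t\le2$. By Cauchy–Schwarz, for all vectors $v,\theta,\theta'$,
$$|\langle v,b_t(\theta)-b_t(\theta')\rangle|\le\Lambda\,\|S_t^{1/2}v\|\,\|S_t^{1/2}(\theta-\theta')\|.\tag{6}$$

We prove Theorem 1 for a stronger distance, which also sees the past:
$$\varrho_t(j,j'):=\max_{0\le i\le t}q^{t-i}\|\theta_j(i)-\theta_{j'}(i)\|.$$

**Theorem 5.** If $q^{t/2}\le\epsilon\le1/32$, every set of neurons with mutual $\varrho_t$-distances greater than $R\epsilon$ has at most $\epsilon^{-d}$ elements.

A maximal such set is a cover, so Theorem 1 follows.

*Proof.* Suppose that such a set has $M=\lfloor\epsilon^{-d}\rfloor+1$ elements, and let $J$ be uniform on it. Let $s$ be the least integer with $q^s\le\epsilon^2$. Then $s\le t$ and $q^s\ge\epsilon^2/2$.

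*The observations.* Put $p=\gamma\Lambda/q$ and $A_i=(I+pS_i)^{-1}$. Let $\xi_{t-s}$ and $\zeta_{t-s},\dots,\zeta_{t-1}$ be independent standard Gaussian vectors, independent of $J$. Set
$$\xi_{i+1}=A_i\xi_i+(I-A_i^2)^{1/2}\zeta_i.$$
Each $\xi_i$ is standard Gaussian and independent of $J$. For $t-s\le i\le t$ we observe
$$Y_i=\theta_J(i)+\varsigma_i\xi_i,\qquad\varsigma_i=R\Lambda^{-1/2}q^{\,i-t+s}.$$

*Upper bound on the information.* Mutual information is at most the expected relative entropy to any reference law that does not depend on $J$. Taking the reference $N(0,\varsigma_{t-s}^2I)$ gives $I(J;Y_{t-s})\le\Lambda/2$.

For the later steps, drop the index $i$ from $A,S,b,\xi$ and write $\theta=\theta_J(i)$. Given $J$ and the past observations, $Y_{i+1}$ has law
$$N\big(q\theta+\gamma b(\theta)+\varsigma_{i+1}A\xi,\ \varsigma_{i+1}^2(I-A^2)\big).$$
Compare it with the following law, which depends only on $Y_i$:
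$$N\big(qY_i+\gamma b(Y_i),\ \varsigma_{i+1}^2(A^{-2}-I)\big).$$
Since $I-A=pSA$, the difference of the means, divided by $\varsigma_{i+1}$, equals
$$\frac\gamma{q\varsigma_i}\big(b(\theta)-b(\theta+\varsigma_i\xi)\big)-pSA\xi.$$
By (6), this vector has the form $S^{1/2}e$ with $\|e\|\le2p\|S^{1/2}\xi\|$. In particular, the two laws live on the same translate of the range of $S$. On that range their covariance ratio is $A^2$, and $A^{-2}-I\succeq2pS$. Their relative entropy is thus at most
$$\tfrac12\operatorname{tr}(A^2-I-\log A^2)+\frac{\|e\|^2}{4p}\le p\operatorname{tr}S+p\|S^{1/2}\xi\|^2.$$
Its expectation is at most $4p\le6\Lambda\log(1/q)$, because $\gamma/q\le\frac32\log(1/q)$ for $\gamma\le1/2$. The chain rule and $\epsilon\le1/32$ give
$$I(J;Y_{t-s},\dots,Y_t)\le\frac\Lambda2+6\Lambda\log\frac2{\epsilon^2}\le13.5\,\Lambda\log\frac1\epsilon.\tag{7}$$

*Lower bound on the information.* Take $j\ne j'$ in the set. The maximum defining $\varrho_t(j,j')$ is attained at some $i\ge t-s$, since earlier terms are at most $2R\epsilon^2<R\epsilon$. At that time,
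$$\|\theta_j(i)-\theta_{j'}(i)\|/\varsigma_i>\epsilon\sqrt\Lambda\,q^{-s}\ge\sqrt\Lambda/\epsilon.$$
Decide between $j$ and $j'$ by taking the one closer to $Y_i$. If $J$ is one of the two, this test errs with probability at most $e^{-\Lambda/(8\epsilon^2)}$.

Output the index that wins all its tests, if there is one. The probability of error is at most $\epsilon^{-15\Lambda}e^{-\Lambda/(8\epsilon^2)}\le0.01$. Fano's inequality gives
$$I(J;Y_{t-s},\dots,Y_t)\ge0.99\log M-\log2\ge14.85\,\Lambda\log(1/\epsilon)-\log2.$$
This contradicts (7). ∎

One ball of radius $2R$ always suffices. Hence, for all $k\ge1$ and $t\ge0$,
$$\text{the neurons are covered by }k\ \varrho_t\text{-balls of radius }64R\max\{k^{-1/d},q^{t/2}\},\tag{8}$$
with centers at neurons.

## B Derivation of the spectral and compression bounds

By Lemma 1(a) of Appendix D, Theorem 2 reduces to bounds on $\omega_k(X_t)$ and $\omega_k(F_t)$. The matrix $W^{(L)}$ has rank at most one. The first few indices are covered by $\|W\|\le R$ and $\|\Sigma\|\le1$.

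### B.1 Lipschitz derivative (proof of Theorem 2(i))

The map from a neuron to its function in $F_t$ is $1$-Lipschitz. So (8) gives $\omega_k(F_t)\le64R(k^{-1/d}+q^{t/2})$, which proves the covariance bound.

For the weights, let $\nu$ give the pair $(i,z)$, $0\le i<t$, the mass $\gamma q^{t-1-i}\mu_i(z)$. Its total mass is at most $1$. Unrolling (5) gives
$$\theta_j(t)=q^t\theta_j(0)+Tu_j,\qquad u_j(i,z)=g(V_{i,z}\theta_j(i)),\qquad Tu=\int V_{i,z}^*u(i,z)\,d\nu.\tag{9}$$
As an operator on $L_2(\nu;\mathbb R^2)$, $T$ satisfies $\|T\|_F^2=\int\|V_{i,z}\|_F^2\,d\nu\le2$.

If $\varrho_t(j,j')\le R\epsilon$, then
$$\|u_j-u_{j'}\|^2\le(\Lambda R)^2\sum_{l\ge1}\gamma q^{l-1}\min\{1,\epsilon^2q^{-2l}\}\le4(\Lambda R)^2\epsilon,$$
where the sum is split at $q^l=\epsilon$. By (8) and Lemma 1(b),
$$\omega_{2k}(X_t)\le Rq^t+C\kappa^4k^{-1/2}\big(k^{-1/(2d)}+q^{t/4}\big).\qquad∎$$

### B.2 Smooth activations (proof of Theorem 2(ii))

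We claim that for every $s$ there is $C=C(\eta,\kappa,s)$ such that
$$\omega_k(X_t)\le C(k^{-s}+q^{t/2})\qquad(k\ge1,\ t\ge0).\tag{10}$$
For $s=1/2$ this follows from (9), since $\|u_j\|\le\Lambda$ and $\sigma_{k+1}(T)\le\sqrt{2/k}$. We show that the claim for $s$ implies the claim for $s+1/4$.

Let $\tau$ be the least integer with $\zeta:=q^\tau\le1/2$. Then $\zeta\ge1/4$ and $\gamma\tau\le2$. Let $\Theta_{u,i}$ be the composition of the maps (5) from time $u$ to time $i$. Unrolling over $\tau$ steps, as in (9), gives
$$\theta_j(u+\tau)=\zeta\theta_j(u)+T_uG_u(\theta_j(u)),\qquad G_u(\theta)(i,z)=g(V_{i,z}\Theta_{u,i}(\theta)),$$
where $u\le i<u+\tau$ and $\|T_u\|_F^2\le2$.

Each derivative of $G_u$ is bounded in terms of $\eta$, $\kappa$ and its order only. To see this, put $c_{l,i}=\sup_\theta\|\mathrm D^l\Theta_{u,i}(\theta)\|$. The chain rule gives
$$c_{l,i+1}\le(1+\gamma\Lambda)c_{l,i}+\gamma P_l(c_{1,i},\dots,c_{l-1,i}),$$
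where the polynomial $P_l$ depends only on bounds for the derivatives of $g$. Since $\gamma\tau\le2$, induction on $l$ bounds $c_{l,i}$ uniformly in the step size.

Apply Lemma 2 to $G_u$ with $s'=s-1/4$, using (8) and the induction hypothesis. Then apply Lemma 1(b). With $s_1=s+1/4$, we obtain
$$\omega_k(T_uG_u(X_u))\le C\big((k+1)^{-s_1}+q^{u/2}\big)\qquad(k\ge0).$$
For $N=\lfloor t/\tau\rfloor$ we have
$$X_t\subset\zeta^NX_{t-N\tau}+\sum_{i=1}^N\zeta^{i-1}T_{t-i\tau}G_{t-i\tau}(X_{t-i\tau}).$$
Give the $i$-th summand $\lfloor k/(2i^2)\rfloor$ dimensions, which uses at most $k$ in total. Then
$$\omega_k(X_t)\le4Rq^t+C\sum_{i\ge1}\zeta^{i-1}\Big((2i^2/k)^{s_1}+q^{t/2}\zeta^{-i/2}\Big)\le C(k^{-s_1}+q^{t/2}).$$
This proves (10).

Finally, apply Lemma 2 to the map $(w,a)\mapsto\eta(\langle w,\phi_{\ell-1}(\cdot)\rangle)$. For every $s$ this gives
$$\omega_k(F_t)\le C(k^{-s}+q^{t/2}).\tag{11}$$
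Together, (10) and (11) imply (3). ∎

### B.3 Stationary points (proof of Theorem 2(iii))

We use a Lyapunov–Schmidt reduction. Each neuron now solves $\theta=b(\theta)$ and has $\|a\|\le\kappa$, so we may take $\chi(v)=v$.

Choose $r_0\le1$ such that $\eta,\eta',\eta''$ are bounded on $|\operatorname{Im}u|\le r_0$. After complexification, $b$ is holomorphic on the ball of radius $r_0$ around any neuron $\theta_0$. It satisfies (6) there with a constant $1\le\Lambda'\le C_\eta\kappa^2$.

Let $P$ project onto the eigenspaces of $S$ with eigenvalues above $1/(2\Lambda')$. Its rank $d'$ is at most $4\Lambda'$. By (6), on that ball,
$$\|P^\perp(b(\theta)-b(\theta'))\|\le\tfrac12\|P^\perp(\theta-\theta')\|+\Lambda'\|P(\theta-\theta')\|.$$
Put $\rho=r_0/(4\Lambda')$, and let $y$ be a complex vector in the range of $P$ with $\|y\|<\rho$. The map
$$v\mapsto P^\perp\big(b(\theta_0+y+v)-\theta_0\big)$$
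is a contraction of the ball $\|v\|\le r_0/2$ in the range of $P^\perp$ into itself. Its fixed point $v(y)$ is holomorphic, being a uniform limit of iterates, and is real for real $y$. By uniqueness, every neuron within $\rho/2$ of $\theta_0$ equals $\theta_0+y+v(y)$ for some real $y$ with $\|y\|\le\rho/2$.

Both $y+v(y)$ and the corresponding function on $\mathcal X$ are holomorphic in $y$ and bounded by $C_\eta$ on $\|y\|<\rho$. By Cauchy's estimate along complex lines, their Taylor polynomials of degree less than $N$ have error at most $C_\eta2^{-N}$ on $\|y\|\le\rho/2$. Each polynomial has at most $N^{d'}$ coefficients.

By (8), applied to the constant run with $t\to\infty$, at most $(C_\eta\kappa^4)^d$ centers $\theta_0$ are needed. Taking $d_1=\max\{d,4\Lambda'\}$, we conclude that
$$\omega_k(X)+\omega_k(F)\le C_\eta2^{-N}\quad\text{whenever }k\ge(C_\eta\kappa^4N)^{d_1}.\tag{12}$$
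This gives the assertion. ∎

### B.4 Proofs of Corollaries 1 and 2

Let $\omega$ exceed $\omega_k(F_t)$ in every hidden layer. For all $x\in\mathcal X$, the vector $\phi_\ell(x)$ is entrywise within $\omega$ of a fixed subspace $E_\ell$ of dimension at most $k$.

In a basis matrix of $E_\ell$, choose a square submatrix of maximal absolute determinant (Goreinov and Tyrtyshnikov, 2001), with row set $J_\ell$. By Cramer's rule there is a matrix $A_\ell$ with entries in $[-1,1]$ such that $v=A_\ell v_{J_\ell}$ for all $v\in E_\ell$. Hence
$$\|\phi_\ell-A_\ell(\phi_\ell)_{J_\ell}\|_\infty\le(k+1)\omega.$$
Define the pruned network by
$$\phi_2^\sharp=(\phi_2)_{J_2},\qquad\phi_{\ell+1}^\sharp=\eta\big(W^{(\ell)}A_\ell\phi_\ell^\sharp\big)_{J_{\ell+1}},\qquad f^\sharp=W^{(L)}A_L\phi_L^\sharp.$$
The errors $e_\ell=\sup_x\|\phi_\ell-A_\ell\phi_\ell^\sharp\|_\infty$ satisfy $e_2\le(k+1)\omega$ and $e_{\ell+1}\le(k+1)\omega+kRe_\ell$. Therefore
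$$\sup_x|f-f^\sharp|\le Re_L\le(CkR)^L\omega.$$
In the smooth case we may assume $\iota\le1/L$. Take $k=\lceil\epsilon^{-\iota}\rceil$ and $s=2/\iota$ in (11). We can then choose $\omega\le C\epsilon^2$, and the error is at most $C\epsilon$. In the analytic case use (12). This proves Corollary 1.

For Corollary 2 we may assume $\epsilon:=m_1/n<1$. Prune to width $k\le C\epsilon^{-\iota/3}$. The first-layer rows of $f^\sharp$ have norm at most $R$, and all its other weights lie in $[-R,R]$. Perturbing each of these by $\epsilon'$ changes the output by at most $(CkR)^L\epsilon'$. So there is a fixed finite class $\mathcal G$ that approximates every admissible $f$ uniformly within $C\epsilon$, with
$$\log|\mathcal G|\le C(m_1k+k^2)\log(2/\epsilon)\le Cm_1\epsilon^{-\iota}.$$
The multiplicative Chernoff bound and a union bound show that, with probability at least $1-e^{-u}$,
$$\Psi(\tilde f)\le2\widehat\Psi(\tilde f)+8(\log|\mathcal G|+u)/n\qquad\text{for all }\tilde f\in\mathcal G.$$
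The Lipschitz property of $\psi$ completes the proof. ∎

## C Lower bounds and the ReLU case

### C.1 A torus of minimizers (proof of Theorem 3(i))

Use the loss $\psi(y,u)=-yu$, and put $F(w)=\widehat{\mathrm E}[y\,\eta(\langle w,x\rangle)]$, where $\widehat{\mathrm E}$ is the training average. The regularized risk is the average over neurons of
$$-aF(w)+\tfrac\lambda2(a^2+\|w\|^2).$$
A network is therefore a global minimizer if each $w_j$ maximizes $F(w)^2-\lambda^2\|w\|^2$ and $a_j=F(w_j)/\lambda$.

Take the input space $\mathbb R\oplus(\mathbb R^2)^N$, and let $e_1,\dots,e_M$ be the vertices of a regular polygon on the unit circle. The training distribution has three parts, whose rational weights are realized by repetition.

- Mass $1/4$ is uniform on the points $(1,0,\dots,e_r,\dots,0)/\sqrt2$, over all blocks and vertices, with label $1$.
- Mass $1/4$ lies on $(1,0,\dots,0)/\sqrt2$, with label $-1$.
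- Mass $1/2$ lies on arbitrary inputs with label $0$. These do not affect $F$.

For $w=\sqrt2\,(b,v_1,\dots,v_N)$,
$$F(w)=\frac1{4N}\sum_{i=1}^NF_0(b,v_i),\qquad F_0(b,v)=\frac1M\sum_{r=1}^M\eta(b+\langle v,e_r\rangle)-\eta(b),$$
and $|F_0(b,v)|\le\min\{2,|v|\}$.

Since $\eta$ is bounded and nonconstant, $\eta'$ is a nonconstant Lipschitz function. Thus $\eta''(b_0)$ exists and is nonzero at some $b_0$. Uniformly in $M\ge3$,
$$F_0(b_0,v)=\eta''(b_0)|v|^2/4+o(|v|^2).$$
Fix $v_0$ and $c_1>0$, depending only on $\eta$, such that $|F_0(b_0,v_0)|\ge4c_1$. Let $N=\lfloor c_2\lambda^{-2}\rfloor$. For small $c_2$ and $\lambda$, the point $w=\sqrt2(b_0,v_0,\dots,v_0)$ has $F(w)^2-\lambda^2\|w\|^2\ge c_1^2/4$.

A maximizer exists because $F$ is bounded, and it has $|F|\ge c_1/2$. Its blocks therefore satisfy $N^{-1}\sum_i\min\{2,|v_i|\}\ge2c_1$. So at least $N'=\lceil c_1N/2\rceil$ blocks have $|v_i|\ge c_1$.

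Rotate $N'$ such blocks independently by multiples of $2\pi/M$. This gives $K=M^{N'}$ maximizers $w_1,\dots,w_K$ of equal norm, at mutual distance at least $4c_1/M$. Use them as the neurons of a network of width $K$. ∎

### C.2 Optimality of the exponents (proof of Theorem 3(ii))

The activation $\eta(u)=\frac12\sum_{r\ge0}8^{-r}\cos(2^ru)$ satisfies Assumption 2. Use the network of C.1, with $\lambda$ fixed and $M$ large and odd. Oddness ensures that $\|w_i+w_j\|\ge2c_1/M$ for all $i,j$.

Let $p$ be a smooth even probability density supported in the ball of radius $1/2$. Its Fourier transform $\hat p$ decays faster than every power. Choose $l$ with $M^2\le2^l<2M^2$, and put
$$\mathsf c_i(x)=\cos(2^l\langle w_i,x\rangle),\qquad\mathsf s_i(x)=\sin(2^l\langle w_i,x\rangle).$$
Every frequency $2^lw_i\pm2^rw_j$ has norm at least $cM$, except for the zero frequency $2^lw_i-2^lw_i$. For $r=l$ this follows from separation, and for $r\ne l$ from the equality of the norms. So $\hat p=O(M^{-N'-7})$ at all the nonzero frequencies.

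The product formulas for sines and cosines now give the following $K\times K$ matrices, each up to $O(M^{-7})$ in operator norm:
$$\big(\mathrm E_p[\mathsf c_i\mathsf c_j]\big)\approx\tfrac12I,\qquad\big(\mathrm E_p[\mathsf c_i\,\eta(\langle w_j,x\rangle)]\big)\approx\tfrac{8^{-l}}4I,\qquad\big(\mathrm E_p[\mathsf s_i\,\eta'(\langle w_j,x\rangle)]\big)\approx-\tfrac{4^{-l}}4I.$$
For large $M$, the first matrix has norm at most $1$, and the second has least singular value at least $cM^{-6}$. Hence
$$\Big\|\sum_ju_j\,\eta(\langle w_j,\cdot\rangle)\Big\|_{L_2(p)}\ge cM^{-6}$$
for every Euclidean unit vector $u$. The third matrix has least singular value at least $cM^{-4}$. By the law of large numbers, both lower bounds persist, with a smaller $c$, for the uniform measure $\tilde p$ on some finite sample from $p$.

*Covariance.* Use $\tilde p$ for the inputs with label $0$. Then
$$\sigma_K(\widehat\Sigma_2)\ge cK^{-1}M^{-12}=cK^{-1-12/N'}.$$

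*Weights.* Append $K$ zero coordinates to all inputs and to all $w_j$. Run full-batch steps at this fixed point until $r_t$ is negligible. Then take one step on the batch of inputs $\big(x,\ y\,\mathsf s(x)/(2\sqrt K)\big)$ with label $y$, where $x\sim\tilde p$ and $y$ is a uniform sign. The new coordinates of $w_j$ become
$$\frac{ha_j}{2\sqrt K}\,\mathrm E_{\tilde p}\big[\mathsf s(x)\,\eta'(\langle w_j,x\rangle)\big].$$
All the $a_j$ are equal, and $|a_j|\ge c_1/(2\lambda)$. The singular values of $W^{(1)}$ are those of the matrix with rows $w_j/\sqrt K$. Therefore
$$\sigma_K(W^{(1)})\ge chK^{-1}M^{-4}=chK^{-1-4/N'}.$$
Since $N'\ge c\lambda^{-2}$, letting $M\to\infty$ proves both claims. ∎

### C.3 ReLU (proof of Theorem 4)

**Part (i).** By (2), the nuclear norm of $W_t-q^tW_0$ is at most $hD\sum_{i\ge0}q^i=D/\lambda$. Its $k$-th singular value is thus at most $D/(\lambda k)$. ∎

**Part (ii).** Let $p_1=1/(16k)$ and $p_0=(\lambda^2-kp_1^2)^{1/2}$, which is positive for large $k$. For $s\in\{\pm1\}^k$, define the unit vector $v_s=(p_0,p_1s)/\lambda\in\mathbb R^{1+k}$. With $e_0,\dots,e_k$ the standard basis, give mass $1/4$, uniformly, to each of four groups of inputs:

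1. the point $8p_0e_0$;
2. the points $\pm e_1,\dots,\pm e_k$;
3. the unit vectors $x_s$ in the directions $(-p_1(k-1)/p_0,\ s)$;
4. the points $(0,s/\sqrt k)$.

The labels are $y=2^{-k}\sum_s\eta(\langle v_s,x\rangle)$.

Let $\pi=1/2$ on the first two groups and $\pi=0$ on the others. Then
$$F(w):=\widehat{\mathrm E}[\pi\,\eta(\langle w,x\rangle)]=p_0\eta(w_0)+p_1\sum_{i=1}^k|w_i|.$$
By Cauchy–Schwarz, $0\le F(w)\le\lambda\|w\|$. The upper bound is attained exactly at the nonnegative multiples of the $v_s$. In particular $\widehat{\mathrm E}[\pi y]=\lambda$.

Since $|y-f|\ge\frac12|y-f|+\pi(y-f)$, the regularized risk is at least
$$\lambda+\tfrac12\widehat{\mathrm E}|y-f|+\frac1{m_2}\sum_j\Big[\tfrac\lambda2(a_j^2+\|w_j\|^2)-a_jF(w_j)\Big].$$
Every bracket is nonnegative. The value $\lambda$ is attained by taking one neuron $\sqrt{m_22^{-k}}\,(v_s,1)$ for each $s$ and setting the rest to zero. So every minimizer interpolates the labels and has $w_j=a_jv_{s_j}$ with $a_j\ge0$.

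We have $\langle v_{s'},x_s\rangle>0$ exactly when $s'=s$. Interpolation on the third group therefore forces
$$\frac1{m_2}\sum_{j:\,s_j=s}a_j^2=2^{-k}\qquad\text{for every }s.$$
Both Frobenius norms equal $1$, and
$$W^{(1)*}W^{(1)}=2^{-k}\sum_sv_s\otimes v_s=\lambda^{-2}\operatorname{diag}(p_0^2,p_1^2,\dots,p_1^2).$$
This proves the claim on weights.

On the fourth group, the inner product of two feature vectors is
$$\frac{p_1^2}{\lambda^2k}\,\mathrm E_r[\eta(r\cdot s)\,\eta(r\cdot s')],$$
with $r$ uniform on the cube. This kernel is diagonal in the Walsh basis $\chi_A(s)=\prod_{i\in A}s_i$. So the covariance on this group has eigenvalues $p_1^2\hat u(A)^2/(\lambda^2k)$, where $u(s)=\eta(\sum_is_i)$.

Write $k=4l+2$, and let $A=\{1,2\}\cup A'$ with $A'\subset\{3,\dots,k\}$ of size $2l$. Averaging first over $s_1,s_2$ gives
$$\hat u(A)=\tfrac12\,\mathrm E\big[\chi_{A'}(s)\,\mathbf 1\{s_3+\dots+s_k=0\}\big]=(-1)^l\,2^{-4l-1}\binom{2l}l.$$
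The last equality extracts the coefficient of $z^{2l}$ in $(1-z)^{2l}(1+z)^{2l}$. By symmetry, $\hat u(A)^2\ge c2^{-k}/k$ for all $K$ sets of size $k/2+1$. Since $K\asymp2^k/\sqrt k$,
$$\sigma_K(\widehat\Sigma_2)\ge c2^{-k}k^{-4}\ge c/(K\log^5K).\qquad∎$$

**Part (iii).** Keep the maps $V_z$ of Appendix A and $\kappa=D/\lambda$. Stationarity reads
$$\theta_j=\widehat{\mathrm E}[V_z^*g_j(z)],\qquad g_j=-\kappa\big(v\,\eta'(u),\ \eta(u)\big),\qquad(u,v)=V_z\theta_j.$$
Pairing the two components with $w_j$ and $a_j$ shows that $\|w_j\|=\|a_j\|$. By homogeneity, the normalized nonzero neurons $\bar\theta_j=\theta_j/\|w_j\|$ satisfy the same equation, with $\bar g_j=g_j/\|w_j\|$.

Fix a normalized neuron $\bar\theta_i$ with preactivations $\bar u_i(z)$, and let $\rho\ge\rho_0$. If $\|\bar\theta_j-\bar\theta_i\|\le\rho$, the two values of $\eta'$ agree unless $|\bar u_i(z)|\le\rho$. Hence
$$|\bar g_j(z)-\bar g_i(z)|\le\kappa\big(2\rho+\mathbf 1\{|\bar u_i(z)|\le\rho\}\big).$$
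The right side does not depend on $j$, and its mean is at most $\kappa(2+\Gamma)\rho$. For a standard Gaussian $\xi$ we have $\mathrm E|V_z\xi|\le\sqrt2$. So, over the neurons in this ball,
$$\mathrm E\max_j\langle\xi,\bar\theta_j-\bar\theta_i\rangle\le\sqrt2\,\kappa(2+\Gamma)\rho.$$
Sudakov's inequality states that this expectation is at least $c\rho\sqrt{\log M}$ if the ball contains $M$ points that are $\rho/2$-separated. Thus $2^{d_2}$ balls of radius $\rho/2$, centered at normalized neurons, cover those in the ball.

Iterating from $\rho=4$, we cover all normalized neurons by $k$ balls of radius $C(k^{-1/d_2}+\rho_0)$. Replace the $j$-th feature by $\|w_j\|$ times the feature of its center. The resulting vectors lie in a fixed subspace of dimension at most $k$. They are within $C\|W^{(\ell-1)}\|_F(k^{-1/d_2}+\rho_0)$ of $\phi_\ell(x)$. Conclude as in Lemma 1(a). ∎

## D Auxiliary lemmas

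The first lemma is standard.

**Lemma 1.** Let $k\ge1$.

(a) $\sigma_{2k}(W^{(\ell-1)})\le k^{-1/2}\omega_k(X_t)$ and $\sigma_{2k}(\Sigma_\ell)\le k^{-1}\omega_k(F_t)^2$.

(b) If $T$ is a linear map between Hilbert spaces with $\|T\|_F^2\le2$, then $\omega_{2k}(TY)\le\sqrt{2/k}\,\omega_k(Y)$ for every set $Y$.

*Proof.* (a) Suppose that all $w_j$ are within $\omega$ of a $k$-dimensional subspace with projection $P$. Then
$$\sum_{i>k}\sigma_i(W)^2\le\|W(I-P)\|_F^2=m_\ell^{-1}\sum_j\|(I-P)w_j\|^2\le\omega^2.$$
Similarly, suppose that all functions in $F_t$ are within $\omega$ of a $k$-dimensional function space. Then $\phi_\ell(x)$ is within $\omega$ of a fixed subspace of $H_\ell$ of dimension at most $k$, so $\sum_{i>k}\sigma_i(\Sigma_\ell)\le\omega^2$. In both cases, the claim follows by keeping the terms $k<i\le2k$.

(b) Let $E$ be a $k$-dimensional subspace within $\omega$ of all of $Y$, and let $T_k$ be the best rank $k$ approximation of $T$. The space $TE+\operatorname{range}T_k$ is within $\|T-T_k\|\,\omega\le\sqrt{2/k}\,\omega$ of all of $TY$. ∎

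The second lemma says that a smooth map almost preserves the decay exponent of the widths of a set of bounded covering dimension. Cohen and DeVore (2016) prove a related statement for holomorphic maps, with a loss of $1$ in the exponent. Our iteration needs a loss below $1/2$, which we obtain by the sparse tensor truncation of Smolyak (1963).

**Lemma 2.** Let $X$ be a finite subset of the ball of radius $R$ in a Euclidean space, and let $e\in(0,1]$. Suppose that for every $k\ge1$:

- $\omega_k(X)\le K(k^{-s}+e)$;
- $X$ is covered by $k$ balls of radius $K(k^{-1/d}+e)$ centered in $X$.

Let $G$ be a smooth map into a Banach space with $\sup\|\mathrm D^lG\|\le K_l$ for all $l\ge1$. Then for $0<s'<s$,
$$\omega_k(G(X))\le C(k^{-s'}+e)\qquad(k\ge1),$$
where $C$ depends only on $s,s',d,R,K$ and the $K_l$.

*Proof.* Fix an integer $r$ with $s/(1+sd/r)>s'$. Let $i_0$ be the largest integer with $2^{-si_0}\ge e$. For $0\le i\le i_0$, let $E_i$ be the sum of optimal subspaces for $X$ of dimensions $1,2,4,\dots,2^i$. For $i>i_0$ put $E_i=E_{i_0}$. Then $\dim E_i\le2^{i+1}$. Let $P_i$ be the projection onto $E_i$, and let $P_{-1}=0$.

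For $N\ge1$, cover $X$ by $\lceil2^{Nsd/r}\rceil$ balls of radius $K(2^{-Ns/r}+e)$. For $\theta\in X$ in the ball centered at $\theta_0\in X$, put
$$v_i=(P_i-P_{i-1})(\theta-\theta_0)\in E_i,\qquad v=\sum_{i=0}^Nv_i.$$
Then
$$\|v_i\|\le C2^{-si},\qquad\|\theta-\theta_0-v\|+\|v\|^r\le C(2^{-sN}+e).$$
By Taylor's formula, up to an error $C(2^{-sN}+e)$, the value $G(\theta)$ equals
$$\sum_{l<r}\frac1{l!}\sum_{0\le i_1,\dots,i_l\le N}\mathrm D^lG(\theta_0)[v_{i_1},\dots,v_{i_l}].$$
There are at most $CN^r$ terms. Discard those with $i_1+\dots+i_l>N$, each of which has norm at most $C2^{-sN}$. Each remaining term lies in a fixed linear image of $E_{i_1}\otimes\dots\otimes E_{i_l}$, which has dimension at most $2^{N+r}$.

Summing over terms and centers gives a subspace of dimension at most $CN^r2^{N(1+sd/r)}$ that approximates $G(X)$ within $C(N^r2^{-sN}+e)$. By the choice of $r$, this proves the claim for all large $k$. For the remaining $k$, use $\omega_1(G(X))\le2RK_1$. ∎
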